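# A Study on the Test Error of Sigmoid-Kernel SVM: From the Bayes Risk to the Nearest Neighbor Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support vector machines are often trained with kernels that are not positive semidefinite (PSD). We study what they learn as the number $l$ of examples grows, assuming bounded inputs with a density. Suppose first that the kernel is analytic and not conditionally PSD, the labels are noisy, and the error cost $C$ satisfies $Cl\to\infty$. We identify the classification problem that global solutions of the dual solve in the limit. We then consider the sigmoid kernel $\tanh(ax^Tx'+r)$ with fixed $a>0$ and $r\to-\infty$. Under two growth conditions on $C$, we prove a sharp transition at $\ln(Cl)\sim 2|r|\log_2|r|$. Below it, every stationary point attains the Bayes risk, although the kernel matrix is not conditionally PSD. Above it, the test error of every global solution converges to the Cover–Hart risk of the nearest neighbor rule. The same holds for every solution that cannot be improved on working sets of a sufficient size. On both sides, every stationary point has asymptotically at most twice the Bayes risk.

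## 1 Introduction

Let $(x_1,y_1),\dots,(x_l,y_l)$ be training data with $x_i\in R^n$ and $y_i\in\{1,-1\}$. For a symmetric kernel $K$ and a cost $C>0$, the support vector machine (SVM) (Cortes and Vapnik 1995) is trained by solving

$$
\begin{aligned}
\min_\alpha\quad & F(\alpha)=\frac12\alpha^TQ\alpha-\sum_{i=1}^l\alpha_i\\
\text{subject to}\quad & 0\le\alpha_i\le C,\ i=1,\dots,l,\qquad y^T\alpha=0,
\end{aligned}\tag{1.1}
$$

where $Q_{ij}=y_iy_jK(x_i,x_j)$. It predicts $\operatorname{sgn}f(x)$, with $\operatorname{sgn}0=1$ and

$$
f(x)=\sum_{i=1}^l y_i\alpha_iK(x_i,x)+b .
$$

A kernel is conditionally PSD (CPSD) on a set if $\sum_{i,j}v_iv_jK(z_i,z_j)\ge0$ whenever the $z_i$ lie in that set and $\sum_iv_i=0$. In this case (1.1) is the dual of a regularized hinge loss minimization. The sigmoid kernel $\tanh(ax^Tx'+r)$ lacks this property, so (1.1) need not be convex.

Lin and Lin (2003) asked what classification problem is then being solved. They proved that for a fixed set of distinct inputs and $a>0$, the sigmoid kernel matrix is conditionally positive definite once $r$ is sufficiently negative. After rescaling $C$, the decision function approaches that of the PSD kernel $\exp(2ax^Tx')$, a close relative of the RBF kernel. They also suggested that the constraints $0\le\alpha_i\le C$ may help to explain why non-PSD kernels work. Their analysis keeps the training set fixed, so it does not determine the test error on large data.

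For universal PSD kernels and suitable $C$, the test error tends to the Bayes risk (Steinwart 2002; Zhang 2004). For non-PSD kernels, the work closest to ours is (Haasdonk 2005). It interprets training as minimizing a pseudo-Euclidean distance between reduced convex hulls, and proposes the sign of $\alpha^TQ\alpha$ as a check on a solution. Other authors change the optimization problem (Ong, Mary, Canu, and Smola 2004; Balcan, Blum, and Srebro 2008; Luss and d'Aspremont 2009; Loosli, Canu, and Ong 2016). To our knowledge, the limiting test error of the unmodified non-convex problem (1.1) has not been determined.

Throughout, the data are the first $l$ terms of an i.i.d. sequence. The dimension $n$ is fixed. The inputs lie in a ball $B=\{\|x\|\le\rho\}$, and their distribution $\mu$ has a Lebesgue density. No regularity is required of $\eta(x)=P(y=1\mid x)$. We write $R(f)=P(\operatorname{sgn}f(x)\ne y)$ and

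$$
R^*=\int\min(\eta,1-\eta)\,d\mu,\qquad R_{NN}=\int2\eta(1-\eta)\,d\mu .
$$

The first is the Bayes risk. The second is the limiting risk of the one-nearest-neighbor rule (Cover and Hart 1967).

By a *sequence of stationary solutions* we mean a feasible $\alpha$ and a number $b$ for each $l$ such that

$$
y_if(x_i)\ge1-\tau\ \text{ if }\alpha_i<C,\qquad y_if(x_i)\le1+\tau\ \text{ if }\alpha_i>0,\tag{1.2}
$$

where $\tau=\tau_l\to0$. This is the usual stopping condition of SMO-type methods (Platt 1998). Every local minimum satisfies it with $\tau=0$ and a suitable $b$. We suppress the index $l$ where possible.

In Section 2, we find the limit problem solved by global minima when the kernel is analytic but not CPSD and the labels are noisy. Section 3 states the main result, a sharp transition from $R^*$ to $R_{NN}$ for the sigmoid kernel as $r\to-\infty$. Section 4 proves the Bayes side, where the inequality constraints take the place of conditional definiteness. Section 5 proves the nearest neighbor side. Section 6 gives tests that apply to the output of any solver, and Section 7 discusses what remains open.

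## 2 The Classification Problem Solved by non-PSD Kernels

For a signed measure $\omega$ on $B$, write $K[\omega]=\iint K\,d\omega\,d\omega$. We represent a feasible $\alpha$ by

$$
\nu_\pm=\frac1{Cl}\sum_{i:\,y_i=\pm1}\alpha_i\delta_{x_i},\qquad \nu=\nu_+-\nu_- .
$$

The equality constraint says that $\nu$ has total mass zero. The inequality constraints say that $\nu_\pm$ is dominated by $\frac1l\sum_{y_i=\pm1}\delta_{x_i}$. In particular, $\nu$ has total variation at most one, and

$$
\left|\frac{F(\alpha)}{(Cl)^2}-\frac12K[\nu]\right|\le\frac1{Cl}.\tag{2.1}
$$

For a CPSD kernel the minimum of $K[\nu]$ is zero, and the linear term of $F$ matters however large $Cl$ is. Otherwise the quadratic term can take over. The next lemma, proved in Appendix A, shows that an analytic kernel cannot confine its negative directions to part of the ball.

**Lemma 1** *Let $K$ be symmetric and real-analytic on a neighborhood of $B\times B$. If $K$ is CPSD on a subset of $B$ with positive Lebesgue measure, it is CPSD on $B$.*

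Let $(x,y)$ and $(x',y')$ be independent examples. We consider the following problem over measurable classifiers $\sigma:B\to\{1,-1\}$:

$$
\begin{aligned}
\min_\sigma\quad & E\big[(y-\sigma(x))\,(y'-\sigma(x'))\,K(x,x')\big]\\
\text{subject to}\quad & E\,\sigma(x)=E\,y .
\end{aligned}\tag{2.2}
$$

Neither a margin nor the hinge loss appears here. The relaxation of (2.2) used below can be viewed as a population counterpart of the convex hull problem in (Haasdonk 2005).

**Theorem 1** *Let $K$ be symmetric, real-analytic on a neighborhood of $B\times B$, and not CPSD on $B$. Assume $R^*>0$ and $Cl\to\infty$. Then (2.2) has a solution. With probability one, for every sequence of stationary solutions in which $\alpha$ is a global minimum of (1.1), the $L^1(\mu)$ distance from $\operatorname{sgn}f$ to the solution set of (2.2) tends to zero.*

**Proof.**

Put $m=2\eta-1$ and $g=(m-\sigma)/2$. The objective of (2.2) is $4K[g\mu]$. If $\sigma$ is allowed to take values in $[-1,1]$, then $g$ ranges over

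$$
G=\Big\{g:\ \eta-1\le g\le\eta,\ \int g\,d\mu=0\Big\}.
$$

By weak* compactness, $K[g\mu]$ attains its minimum $J$ over $G$ at some $g^*$.

We first show that $J<0$. Since $R^*>0$, the set $S=\{c<\eta<1-c\}$ has positive measure for some $c>0$. The support of $\mu|_S$ has positive Lebesgue measure. By Lemma 1, it carries a finitely supported measure $\omega$ of total mass zero with $K[\omega]<0$. Replace each unit point mass by the normalized restriction of $\mu|_S$ to a small ball around that point. The value of $K[\cdot]$ stays negative by continuity, and a small multiple of the resulting density belongs to $G$.

Next, set $\alpha_i=C\max(g^*(x_i),0)/\eta(x_i)$ for positive examples and $\alpha_i=C\max(-g^*(x_i),0)/(1-\eta(x_i))$ for negative ones. By the strong law of large numbers, the associated measures converge weakly to $g^*\mu$. Scaling down the heavier class by a factor tending to one makes $\alpha$ feasible. Hence (2.1) gives $\limsup K[\nu]\le J$ for global minima.

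Now take any subsequence of global minima. The empirical measures of the two classes converge weakly to $\eta\mu$ and $(1-\eta)\mu$. Along a further subsequence, therefore, $\nu\to g\mu$ weakly for some $g\in G$, and $K[g\mu]=J$.

In particular, both classes eventually contain support vectors, so (1.2) shows that $b/(Cl)$ is bounded. We may thus assume that $f/(Cl)$ converges uniformly to

$$
\varphi(x)=\int K(x',x)g(x')\,d\mu(x')+\text{constant}.
$$

This function is analytic. It is not identically zero because $\int\varphi g\,d\mu=J<0$. Its zero set is therefore null, and $\operatorname{sgn}f\to\operatorname{sgn}\varphi$ almost everywhere.

For any $c>0$, we eventually have $f>2$ on $\{\varphi>c\}$. By (1.2), positive examples in this set have $\alpha_i=0$ and negative ones have $\alpha_i=C$. Thus $g=\eta-1$ almost everywhere on $\{\varphi>0\}$. Likewise $g=\eta$ on $\{\varphi<0\}$. So $g=(m-\operatorname{sgn}\varphi)/2$, and the classifier $\operatorname{sgn}\varphi$ attains the relaxed minimum. It therefore solves (2.2). □

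Theorem 1 applies to the sigmoid kernel for all $a\ne0$ and all $r$. We use the Taylor coefficient test for dot product kernels, as in (Smola, Óvári, and Williamson 2001). The series $\tanh(at+r)=\sum_jc_jt^j$ has a finite radius of convergence and no real singularity. By Pringsheim's theorem, some $c_j$ with $j\ge1$ is negative. The $j$th difference quotients at the origin along one axis are measures of total mass zero, and their values of $K[\cdot]$ tend to $(j!)^2c_j<0$.

The next result estimates the test error of the limiting classifiers.

**Corollary 1** *Under the assumptions of Theorem 1, let $K_0$ be a continuous PSD kernel with reproducing kernel Hilbert space $\mathcal H$. Suppose $|c_1K+c_2-K_0|\le\kappa$ on $B\times B$ for some $c_1>0$ and $c_2$. Then, with probability one, global minima satisfy*

$$
\limsup_{l\to\infty}|R(f)-R_{NN}|\le\inf_{u\in\mathcal H,\ c\in R}\Big(\|2\eta-1-u-c\|_{L^1(\mu)}+\sqrt\kappa\,\|u\|_{\mathcal H}\Big).\tag{2.3}
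$$

**Proof.**

Let $\sigma$ solve (2.2), and let $g=(m-\sigma)/2$. Then

$$
R(\sigma)-R_{NN}=\frac12\int(1-m\sigma)\,d\mu-\frac12\int(1-m^2)\,d\mu=\int mg\,d\mu .
$$

We have $|g|\le1$ and $\int g\,d\mu=0$, so $K_0[g\mu]\le c_1J+\kappa\le\kappa$. By the Cauchy–Schwarz inequality in $\mathcal H$, $|\int ug\,d\mu|\le\sqrt\kappa\|u\|_{\mathcal H}$. Write $m=(m-u-c)+u+c$ and apply Theorem 1. □

For example, suppose $\eta\equiv0.7$. The right side of (2.3) is zero. For every sigmoid kernel with $a\neq0$, the test error of global minima thus tends to $0.42$, while the Bayes risk is $0.3$.

More generally, if $K_0$ is universal, as the RBF kernel is, the right side of (2.3) tends to zero with $\kappa$ for every $\eta$. So as analytic non-CPSD kernels approach the RBF kernel, their limiting errors approach $R_{NN}$. This exceeds $R^*$ unless $\eta\in\{0,\frac12,1\}$ almost everywhere.

## 3 The Test Error of the Sigmoid Kernel

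From now on, $K(x,x')=\tanh(ax^Tx'+r)$ with $a>0$ fixed. We let $r$ and $C$ depend on $l$ in such a way that

$$
r\to-\infty,\qquad Cl\,e^{2r}\to\infty,\qquad \ln(Cl)=o(l^{1/n}).\tag{3.1}
$$

The first limit may be arbitrarily slow. The second is the usual requirement that regularization vanish, since $K+1$ has size about $e^{2r}$. The third excludes extremely large $C$.

We call a feasible $\alpha$ *$q$-optimal* if no feasible point differing from it in at most $q$ coordinates has a smaller objective value. These are the points that a decomposition method cannot improve with any working set of size $q$. A global minimum is $q$-optimal for every $q$.

Define

$$
\Gamma=2|r|\log_2|r| .
$$

The table below summarizes our results under (3.1).

| limit of $\ln(Cl)/\Gamma$ | solutions | limiting test error |
|---|---|---|
| arbitrary | all stationary | at most $2R^*$ |
| less than 1 | all stationary | $R^*$ |
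| greater than 1 | global, or $q$-optimal for large enough $q$ | $R_{NN}$ |

**Theorem 2** *Assume that the inputs are bounded and have a density, that $a>0$ is fixed, and that (3.1) holds. With probability one, the kernel matrix fails to be CPSD for every sufficiently large $l$, and every sequence of stationary solutions has the following properties.*

1. *$\limsup R(f)\le2R^*$.*

2. *If $\limsup\ln(Cl)/\Gamma<1$, then $R(f)\to R^*$.*

3. *If $\liminf\ln(Cl)/\Gamma>1$ and each $\alpha$ is a global minimum, then*

$$
R(f)\to R_{NN},\qquad \mu\big(U\cap\{f\ge0\}\big)\to\int_U\eta\,d\mu\ \text{ for every measurable }U.\tag{3.2}
$$

4. *More generally, (3.2) holds if each $\alpha$ is $q$-optimal, where $2(3|r|)^n\le q\le l$ and $\liminf\ln(Cq)/\Gamma>1$.*

The second limit in (3.2) describes the classifier. In a region where 70% of the labels are positive, it predicts the positive class on 70% of the region and the negative class on the rest. Taking $\eta$ constant and close to one shows that the factor 2 in the first statement cannot be lowered.

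The following corollary treats the scaling of $C$ in (Lin and Lin 2003, Theorem 8), and then parameters that do not change with $l$.

**Corollary 2** *Assume that the inputs are bounded and have a density, and fix $a>0$. Each statement below holds with probability one.*

1. *Let $C=\tilde C/(1+\tanh r)$ and $r=-\beta\ln l/\ln\ln l$, with $\tilde C,\beta>0$ fixed. If $\beta>(\ln2)/2$, the test error of all stationary solutions tends to $R^*$. If $\beta<(\ln2)/2$, that of global minima tends to $R_{NN}$.*

2. *Let $q(r,C)=\lceil\max\{2(3|r|)^n,\ e^{2\Gamma}/C\}\rceil$, which does not depend on $l$. Then*

$$
\lim_{r\to-\infty}\ \sup_{C>0}\ \limsup_{l\to\infty}\ \sup_{(\alpha,b)}\ |R(f)-R_{NN}|=0,
$$

*where $(\alpha,b)$ ranges over the $q(r,C)$-optimal solutions satisfying (1.2) with $\tau=0$.*

The proofs occupy Sections 4 and 5. In the rest of this section we prepare estimates on the kernel and on the sample.

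Put $s=-2r$ and

$$
h(z)=\frac{e^z}{1+e^{z-s}}=\sum_{j\ge0}h_jz^j,\qquad H(x,x')=h(2ax^Tx'),\qquad \Lambda=2e^{-s}Cl .
$$

Then $K=2e^{-s}H-1$ and $\Lambda\to\infty$. Since $\nu$ has total mass zero,

$$
f(x)=\Lambda\int H(x',x)\,d\nu(x')+b,\qquad \frac{\alpha^TQ\alpha}{Cl}=\int f\,d\nu=\Lambda H[\nu].\tag{3.3}
$$

Let $k=\lceil s/\ln2\rceil+2$, so that $k\ln k\sim k\ln s\sim\Gamma$ and $s=o(\Gamma)$. Let $\chi(x)$ denote the first coordinate of $x$.

**Lemma 2** *As $r\to-\infty$, the following hold uniformly over signed measures $\omega$ on $B$ of total variation at most one.*

1. *$H[\omega]\ge-e^{-(1+o(1))\Gamma}$.*

2. *Fix $c,\zeta>0$. If $\omega$ annihilates all polynomials of degree less than $k$ and $\int\chi^kd\omega\ge c\,\zeta^k$, then $H[\omega]\le-e^{-(1+o(1))\Gamma}$.*

**Proof.**

On $|z|\le s-1$ we have $|1+e^{z-s}|\ge1/2$, and hence $|h(z)|\le e^s$. Put $A=2a\rho^2$. For $s\ge2A+1$, Cauchy's estimate gives

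$$
\sum_{j\ge N}|h_j|A^j\le2e^s\Big(\frac A{s-1}\Big)^N\quad\text{for every }N.\tag{3.4}
$$

To find the signs of the coefficients, write

$$
h(z)=e^z-e^{2z-s}+\frac{e^{3z-2s}}{1+e^{z-s}} .
$$

For $1\le j\le2s$, apply Cauchy's estimate to the last term on $|z|=j/3$. With $j!\le e\sqrt j\,(j/e)^j$, we obtain

$$
\big|j!\,h_j-1+2^je^{-s}\big|\le6\sqrt j\,3^je^{-2s}\le6\sqrt{2s}\Big(\frac9{4e}\Big)^s\,2^je^{-s}.
$$

As $9<4e$, the right side is at most $\frac14 2^je^{-s}$ for large $s$. Also, $2^{k-4}e^{-s}<1/2$ and $2^ke^{-s}\ge4$. Therefore

$$
h_j>0\ \text{ for }j\le k-4,\qquad h_j\le-1/j!\ \text{ for }k\le j\le2s .
$$

Now

$$
H[\omega]=\sum_jh_j(2a)^j\Big\|\int x^{\otimes j}d\omega\Big\|^2,
$$

and the $j$th term has absolute value at most $|h_j|A^j$. The first statement follows from (3.4) with $N=k-3$.

For the second, the terms with $j<k$ vanish and those with $k<j\le2s$ are non-positive. The $k$th term is at most

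$$
-c^2(2a\zeta^2)^k/k!=-e^{-(1+o(1))\Gamma}.
$$

By (3.4), the terms with $j>2s$ contribute at most $e^{-(2\ln2+o(1))\Gamma}$. This is negligible because $2\ln2>1$. □

Let $p$ be the polynomial obtained from $f$ by truncating the series of $h$ in (3.3) at degree

$$
D=\lceil2\ln(Cl)/\ln s\rceil .
$$

By (3.4), for every feasible $\alpha$,

$$
\sup_B|f-p|\le4Cl\Big(\frac A{s-1}\Big)^D\to0.\tag{3.5}
$$

Put $d_l=\lceil2\ln(Cl)\rceil$. By (3.1), $d_l^{\,n}=o(l)$ and eventually $\ln(Cl)\ge s$. Thus $D$ and $k$ are both eventually at most $d_l$.

A *basic set* is a set $\{u>0\}$ or $\{u\ge0\}$, where $u$ is a polynomial of degree at most $d_l$. We call a polynomial *monic* if it equals $\chi^k$ plus terms of total degree less than $k$.

**Lemma 3** *Suppose $d_l^{\,n}=o(l)$. With probability one, the following hold.*

1. *The empirical frequency of $\{x\in U,\ y=\pm1\}$ differs from its probability by $o(1)$, uniformly over intersections $U$ of at most $2n+3$ basic sets.*

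2. *Let each $U_l$ be an intersection of at most three basic sets. If $1_{U_l}\to\pi$ weak\* in $L^\infty(\mu)$ along a subsequence, then along it*

$$
\frac1l\sum_{y_i=1,\ x_i\in U_l}\delta_{x_i}\to\eta\pi\mu,\qquad \frac1l\sum_{y_i=-1,\ x_i\in U_l}\delta_{x_i}\to(1-\eta)\pi\mu\quad\text{weakly}.
$$

3. *For each $\epsilon>0$ there is $\zeta>0$ such that, for all large $l$ and every monic $u$ of degree $k\le d_l$, at most $\epsilon l$ inputs satisfy $|u(x_i)|<\zeta^k$.*

**Proof.**

Each of the two types of basic sets has VC dimension at most $(d_l+1)^n=o(l)$. By Sauer's lemma, the sets in the first statement have shatter coefficient $e^{o(l)}$. The Vapnik–Chervonenkis inequality bounds the probability of a deviation larger than $\epsilon$ by $8e^{o(l)-l\epsilon^2/32}$; see (Devroye, Györfi, and Lugosi 1996, Chapters 12 and 13). The Borel–Cantelli lemma gives the first statement. The other two are deterministic consequences of it.

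A half-open box is an intersection of $2n$ basic sets. So the measures in the second statement converge on every such box, which implies weak convergence.

For the third, we use a theorem of Pólya (1928): a monic real polynomial of degree $k$ in one variable has absolute value at most $\zeta^k$ on a set of length at most $4\zeta$. Applied on lines parallel to the first axis, it bounds the volume of $B\cap\{|u|<\zeta^k\}$ by $4\zeta(2\rho)^{n-1}$. Since $\mu$ has a density, a small $\zeta$ makes the probability of all these sets at most $\epsilon/2$. Now use the first statement. □

From here on we fix a data sequence for which Lemma 3 holds. No further randomness is used.

## 4 The Effect of the Inequality Constraints

We first prove the assertion of Theorem 2 that the kernel matrix is not CPSD. Take $\zeta$ from Lemma 3 with $\epsilon=1/2$. Maximize $\sum_it_i\chi(x_i)^k$ over $t\in[-1,1]^l$, subject to $\sum_it_iv(x_i)=0$ for all polynomials $v$ of degree less than $k$. By linear programming duality, the optimal value is

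$$
\min_{u\text{ monic}}\ \sum_i|u(x_i)|\ge\zeta^kl/2 .
$$

Lemma 2 applies to $\omega=\frac1l\sum_it_i\delta_{x_i}$ and gives $H[\omega]<0$. As $\sum_it_i=0$, we also have $K[\omega]<0$.

Conditional definiteness therefore cannot explain a small test error under (3.1). The bounds on $\alpha$ do explain it. They keep the total variation of $\nu$ at most one, which forces the two classes to balance locally.

**Lemma 4** *For any sequence of stationary solutions, every subsequence has a further subsequence along which $\nu_+$ and $\nu_-$ converge weakly to the same measure $w\mu$, with $0\le w\le\min(\eta,1-\eta)$. In particular, $\nu\to0$ weakly.*

**Proof.**

By domination and Lemma 3, we may assume $\nu_\pm\to w_\pm\mu$, where $0\le w_+\le\eta$ and $0\le w_-\le1-\eta$. From (1.2) and (3.3),

$$
\Lambda H[\nu]=\frac1{Cl}\sum_i\alpha_iy_if(x_i)\le1+\tau .
$$

Since $\Lambda\to\infty$ and $H\to\exp(2ax^Tx')$ uniformly on $B\times B$,

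$$
\sum_{j\ge0}\frac{(2a)^j}{j!}\Big\|\int x^{\otimes j}(w_+-w_-)\,d\mu\Big\|^2\le0 .
$$

All moments of $(w_+-w_-)\mu$ vanish, so $w_+=w_-$. □

**Proof of Theorem 2, part 1.**

For large $l$, (1.2) and (3.5) show that $y_ip(x_i)\le1/2$ implies $\alpha_i=C$. Using Lemma 3,

$$
R(f)\le P\big(yp(x)\le1/2\big)\le\nu_+(B)+\nu_-(B)+o(1).
$$

By Lemma 4, the upper limit of the right side is at most $2R^*$. □

The second part follows from a more general statement.

**Theorem 3** *Under the assumptions of Theorem 2, with probability one, every sequence of stationary solutions with $\liminf\alpha^TQ\alpha/(Cl)\ge0$ satisfies $R(f)\to R^*$.*

**Proof.**

Let $\theta_i=\alpha_i/C$. Checking the cases in (1.2) gives

$$
\max(0,1-y_if(x_i))\le\theta_i(1-y_if(x_i))+\tau .
$$

For any continuous $u$ we also have $\theta_i(1-y_iu(x_i))\le\max(0,1-y_iu(x_i))$. If $L_l$ denotes the average hinge loss on the training set, it follows that

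$$
L_l(f)\le L_l(u)+\int u\,d\nu-\int f\,d\nu+\tau .
$$

The first integral tends to zero by Lemma 4. The second equals $\alpha^TQ\alpha/(Cl)$. The infimum of the expected hinge loss over continuous $u$ is $2R^*$, as is seen by approximating $\operatorname{sgn}(2\eta-1)$ in $L^1(\mu)$. Hence $\limsup L_l(f)\le2R^*$.

Let $\bar f$ and $\bar p$ be $f$ and $p$ clipped to $[-1,1]$. Clipping does not increase the hinge loss. Moreover,

$$
E\,(1-y\bar p(x))=\int_0^2P(1-yp(x)>t)\,dt,
$$

and the same identity holds for empirical averages. So Lemma 3 and (3.5) give $\limsup E(1-y\bar f(x))\le2R^*$. We finish with the comparison inequality of Zhang (2004). With $m=2\eta-1$,

$$
R(f)-R^*=\int_{\operatorname{sgn}f\ne\operatorname{sgn}m}|m|\,d\mu\le\int(|m|-m\bar f)\,d\mu=E(1-y\bar f(x))-2R^* .
$$

□

**Proof of Theorem 2, part 2.**

By (3.3) and Lemma 2, $\alpha^TQ\alpha/(Cl)\ge-2Cl\,e^{-(1+o(1))\Gamma}$. The right side tends to zero, so Theorem 3 applies. □

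## 5 Relation with the Nearest Neighbor Rule

Above the threshold, we will show that nearly all the weight of $\alpha$ lies on misclassified examples. Precisely,

$$
\sum_{i:\ y_ip(x_i)\ge-1/2}\alpha_i=o(Cl).\tag{5.1}
$$

The balance in Lemma 4 then says that false positives and false negatives are locally equally frequent. This determines the test error.

**Lemma 5** *Every sequence of stationary solutions satisfying (5.1) satisfies (3.2).*

**Proof.**

Every example with $|p(x_i)|\le1/2$ has $\alpha_i=C$ and is counted in (5.1). There are thus $o(l)$ of them, and Lemma 3 gives $\mu(|p|\le1/2)\to0$.

Consider a subsequence along which $1_{\{f\ge0\}}\to\pi$ weak*. By (3.5), $1_{\{p>1/2\}}\to\pi$ and $1_{\{p<-1/2\}}\to1-\pi$.

Examples with $y_ip(x_i)<-1/2$ have $\alpha_i=C$, and the others have negligible total weight by (5.1). Lemma 3 therefore gives

$$
\nu_+\to\eta(1-\pi)\mu,\qquad \nu_-\to(1-\eta)\pi\mu .
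$$

These limits coincide by Lemma 4, so $\pi=\eta$ almost everywhere. As every weak* limit point equals $\eta$, the whole sequence $1_{\{f\ge0\}}$ converges to $\eta$. This is the second limit in (3.2). Finally,

$$
R(f)=\int_{f<0}\eta\,d\mu+\int_{f\ge0}(1-\eta)\,d\mu\to\int2\eta(1-\eta)\,d\mu .
$$

□

**Proof of Theorem 2, parts 3 and 4.**

By (3.1), $|r|^n=o(l)$, so part 3 is the case $q=l$ of part 4. By Lemma 5, it remains to prove (5.1) for $q$-optimal solutions. Suppose (5.1) fails. We will lower $F$ by decreasing at most $q$ coordinates of $\alpha$.

Pass to a subsequence and exchange the classes if necessary. Then, for some fixed $\epsilon\in(0,1/4]$, the positive examples with $p(x_i)\ge-1/2$ have $\sum\alpha_i\ge4\epsilon Cl$. Define

$$
\begin{aligned}
I_+&=\{i:\ y_i=1,\ -1/2\le p(x_i)\le2,\ \alpha_i\ge\epsilon C\},\\
I_-&=\{i:\ y_i=-1,\ -1/2\le p(x_i)\le2\},
\end{aligned}
$$

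and $I=I_+\cup I_-$. For large $l$, every positive support vector has $p(x_i)\le2$. Hence $\sum_{I_+}\alpha_i\ge3\epsilon Cl$. Also, $\alpha_i=C$ on $I_-$ by (1.2). Every coordinate in $I$ can thus be decreased by $\epsilon C$.

*Step 1: a bound for all monic polynomials.* Take $\zeta$ from Lemma 3 for this $\epsilon$. We claim that for all large $l$ in the subsequence,

$$
\#\{i\in I:\ -y_iu(x_i)\ge\zeta^k\}\ge\epsilon^2l/2\quad\text{for every monic }u.\tag{5.2}
$$

If not, there are violating polynomials $u_l$ along a further subsequence. Fewer than $\epsilon l$ indices in $I_+$ then have $u_l(x_i)\le-\zeta^k$, and at most $\epsilon l$ have $|u_l(x_i)|<\zeta^k$. So the set

$$
U_l=\{x:\ -1/2\le p(x)\le2,\ u_l(x)\ge\zeta^k\}
$$

satisfies $\nu_+(U_l)\ge\epsilon$.

Pass to a subsequence along which Lemma 4 applies, $1_{U_l}\to\pi$ weak*, and the restriction of $\nu_+$ to $U_l$ converges weakly. By domination, its limit has the form $w'\mu$, and $\int w'd\mu\ge\epsilon$. Lemma 3 gives $w'\le\eta\pi\le\pi$, while Lemma 4 gives $w'\le w\le1-\eta$. Therefore

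$$
\frac1l\#\{i:\ y_i=-1,\ x_i\in U_l\}\to\int(1-\eta)\pi\,d\mu\ge\int(w')^2d\mu\ge\epsilon^2 .
$$

All these indices are counted on the left of (5.2) for $u=u_l$. This contradiction proves the claim.

*Step 2: a sparse direction.* Consider the linear program

$$
\begin{aligned}
\max_{t\in[0,1]^I}\quad&-\sum_{i\in I}t_iy_i\chi(x_i)^k\\
\text{subject to}\quad&\sum_{i\in I}t_iy_iv(x_i)=0\quad\text{for all polynomials }v\text{ of degree less than }k .
\end{aligned}\tag{5.3}
$$

By duality and (5.2), its value is

$$
\min_{u\text{ monic}}\ \sum_{i\in I}\max(0,-y_iu(x_i))\ge\epsilon^2\zeta^kl/2 .
$$

Add the constraint $\sum_it_i\le q/2$. Multiplying an optimal solution of (5.3) by $q/(2l)$ shows that the new program has value at least $\epsilon^2\zeta^kq/4$.

Let $t$ be an optimal vertex of the new program. There are at most $k^n$ independent equalities, so at most $k^n+1$ coordinates of $t$ lie strictly between 0 and 1. At most $q/2$ coordinates equal 1. For large $|r|$ we have $k+1\le3|r|$, and hence $k^n+1\le q/2$. Thus $t$ has at most $q$ nonzero coordinates.

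*Step 3: the objective decreases.* Extend $t$ by zero outside $I$, and let $\alpha'=\alpha-\epsilon Ct$. This point is feasible, since $v=1$ in (5.3) gives $y^Tt=0$. The measure

$$
\omega=-\frac1q\sum_it_iy_i\delta_{x_i}
$$

satisfies the second statement of Lemma 2 with $c=\epsilon^2/4$. On $I$ we have $|y_if(x_i)-1|\le4$. Using $y^Tt=0$ and $s=o(\Gamma)$,

$$
\begin{aligned}
F(\alpha')-F(\alpha)&=-\epsilon C\sum_it_i\big(y_if(x_i)-1\big)+e^{-s}(\epsilon Cq)^2H[\omega]\\
&\le Cq\Big(2\epsilon-Cq\,e^{-(1+o(1))\Gamma}\Big).
\end{aligned}
$$

As $\liminf\ln(Cq)/\Gamma>1$, this is negative for large $l$, contradicting $q$-optimality. □

**Proof of Corollary 2.**

In the first statement, $C=\tilde C(1+e^s)/2$, so (3.1) holds. Moreover, $\ln(Cl)\sim\ln l$ and $\Gamma\sim(2\beta/\ln2)\ln l$. Theorem 2 gives the result.

For the second, fix a data sequence satisfying Lemma 3 with $d_l=\lceil4\ln l\rceil$. If the assertion fails, there are $\epsilon>0$, $r_j\to-\infty$ and $C_j>0$ such that, for each $j$ and infinitely many $l$, some $q(r_j,C_j)$-optimal solution has $|R(f)-R_{NN}|>\epsilon$. Among these $l$, choose an increasing sequence $l_j$ with

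$$
l_j\ge\max\{C_j,\ q(r_j,C_j)\},\qquad C_jl_je^{2r_j}\ge j .
$$

Along $l_j$, condition (3.1) and the assumptions of part 4 hold, and $\lceil2\ln(C_jl_j)\rceil\le d_{l_j}$. The proof of part 4 uses the data only through Lemma 3. It gives $R(f)\to R_{NN}$ along $l_j$, a contradiction. □

## 6 Checking the Output of SMO-type Methods

An SMO-type method stops when (1.2) holds, and its output need not be $q$-optimal for the $q$ in Theorem 2. Parts 1 and 2 of that theorem still apply if the tolerance tends to zero. Above the threshold, more can be read from

$$
\alpha^TQ\alpha=2F(\alpha)+2\sum_i\alpha_i,
$$

which is available when training ends.

If this number is non-negative, Theorem 3 gives the Bayes risk in the limit. This justifies the sign check of (Haasdonk 2005) in our setting. The next theorem treats strongly negative values, and requires no optimality beyond (1.2).

**Theorem 4** *Under the assumptions of Theorem 2, with probability one, (3.2) holds for every sequence of stationary solutions with $\alpha^TQ\alpha\le-(Cl)^{1+\delta}$ for some fixed $\delta>0$.*

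**Proof.**

By (3.3), $\sup_B|f|\ge(Cl)^\delta$, so eventually $\sup_B|p|\ge(Cl)^\delta/2$. The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$
\sup_B|p|\le\Big(\frac{4n\operatorname{vol}(B)}{\operatorname{vol}(S)}\Big)^D\sup_S|p|
$$

for every polynomial of degree at most $D$ and every $S\subset B$ of positive volume. For $S=B\cap\{|p|\le2\}$ it gives

$$
\operatorname{vol}(S)\le4n\operatorname{vol}(B)\,\big(4(Cl)^{-\delta}\big)^{1/D}.
$$

This tends to zero because $D=o(\ln(Cl))$. Since $\mu$ has a density, $\mu(S)\to0$, and by Lemma 3 only $o(l)$ inputs lie in $S$. Every support vector counted in (5.1) lies in $S$. Thus (5.1) holds and Lemma 5 applies. □

## 7 Discussions

For a fixed training set, a very negative $r$ makes the sigmoid kernel act like a PSD kernel. Corollary 2 shows what happens when the limits are taken in the other order. For a fixed, very negative $r$ and enough data, global minima have nearly the error of the nearest neighbor rule. With the scaling of $C$ in Corollary 2, the two behaviors are separated by $|r|\sim\frac{\ln2}{2}\cdot\frac{\ln l}{\ln\ln l}$.

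The risk $R_{NN}$ is usually associated with rules that interpolate noisy labels. The mechanism here is different. By Lemma 3 and the proof of Lemma 5, the training error also tends to $R_{NN}$, so there is no gap between training and test error. The excess risk comes from the objective, which rewards misclassified examples along the negative directions of the kernel.

Our results also support the suggestion of Lin and Lin (2003) about the inequality constraints. Under (3.1) the kernel matrix is eventually not CPSD. Yet these constraints keep every stationary solution within a factor two of the Bayes risk, and below the threshold they give the Bayes risk itself.

Several questions remain. Above the threshold we have not determined the error of every ordinary local minimum, nor which solution SMO reaches from $\alpha=0$. For such points we have only the factor two and the tests of Section 6. We have also not treated the critical case $\ln(Cl)/\Gamma\to1$. Finally, all results are asymptotic in a fixed dimension. Rates of convergence, and the case where $n$ grows with $a=1/n$, need further study.

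## A Proof of Lemma 1

Let $\Omega\subset\mathbb C^n$ be the open set of points within a small distance of $B$. If the distance is small enough, $K$ extends to a bounded holomorphic function on $\Omega\times\Omega$. Let $\mathcal A$ be the Hilbert space of square-integrable holomorphic functions on $\Omega$, and let $\psi_x\in\mathcal A$ represent evaluation at $x$.

The integral operator $M$ with kernel $K(z,\bar z')$ is bounded on $\mathcal A$. By the reproducing property,

$$
K(x,x')=\langle M\psi_{x'},\psi_x\rangle\quad\text{for }x,x'\in B .
$$

Suppose $K$ is CPSD on a set $S\subset B$ of positive Lebesgue measure. Let $V$ be the closed span of $\{\psi_x-\psi_{x'}:x,x'\in S\}$. Since $K$ is real and symmetric on $B\times B$, the CPSD inequality extends to complex coefficients. By continuity, $\langle Mv,v\rangle\ge0$ for all $v\in V$.

A function $u\in\mathcal A$ orthogonal to $V$ is constant on $S$. Its restriction to $B$ is analytic, so it is constant on $B$. Thus $u$ is orthogonal to $\psi_x-\psi_{x'}$ for all $x,x'\in B$, and all these differences belong to $V$. Consequently, for $z_i\in B$ and real $v_i$ with $\sum_iv_i=0$, the vector $v=\sum_iv_i\psi_{z_i}$ lies in $V$ and

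$$
\sum_{i,j}v_iv_jK(z_i,z_j)=\langle Mv,v\rangle\ge0 .
$$

□
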